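# Wavelet estimations for density derivatives with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a density supported in $[0,1]^d$ and lying in a sufficiently large ball of the Besov space $B^{s+m}_{r,q}(\mathbb R^d)$, where $s+m>d/r$, $s>d(1/r-1/p)_+$ and $1\le p<\infty$. We consider estimators of $f^{(m)}$ which read $n$ i.i.d. observations once and keep $S\ge\ln^3n$ bits. Their minimax $L_p$ risk is shown to be of order
$$\rho_n+S^{-s/d}+\big(\ln n/(nS)\big)^{\alpha},$$
where $\rho_n$ is the classical rate and $\alpha$ is explicit. The bounds match up to constants, except at two values of $r$, where they differ by a factor at most $\ln^3n$. In particular, when $r<p(m+d)/(s+m+d)$, computing a rate-optimal estimate takes polynomially more memory than storing it. For any number of passes we obtain the rate up to logarithmic factors, with an adaptive wavelet estimator.

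**Keywords** wavelet estimators, density derivative, Besov spaces, optimality, data streams, memory

**MSC(2020)** 62G07, 62C20, 42C40, 68W27

## 1 Introduction

Nonlinear wavelet estimators are valued for two reasons. They outperform linear ones for densities of inhomogeneous smoothness, and they retain few coefficients. This paper asks whether the second property means that they can be computed with little memory.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $f^{(m)}$ be a fixed partial derivative of order $m\ge0$. Throughout, $1\le r,q\le\infty$, $1\le p<\infty$ and
$$\sigma:=s+m,\qquad \sigma':=\sigma-\frac dr>0,\qquad s':=s-d\Big(\frac1r-\frac1p\Big)_+>0. \tag{1.1}$$
We write $\mathcal F$ for the set of densities supported in $[0,1]^d$ with $\|f\|_{B^\sigma_{r,q}(\mathbb R^d)}\le L$. We assume $L\ge2\|f_0\|_{B^\sigma_{r,q}}$, where $f_0$ is a fixed smooth density supported in $[0,1]^d$ and equal to a positive constant on $[\frac14,\frac34]^d$. Constants, including those in $\lesssim$ and $\asymp$, depend only on these data and on the wavelet, and $n$ is sufficiently large.

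Donoho et al. [9] studied thresholding estimators for $d=1$ and $m=0$. Liu and Wang [13] treated derivatives for $d=1$ and $s>1/r$. Their linear estimator is optimal for $r\ge p$, and their nonlinear one for $r<p/(2\sigma+1)$. Their lower bounds give the case $d=1$ of the rate
$$\rho_n:=\begin{cases}n^{-\frac{s}{2\sigma+d}},&r>r_0,\\[1mm] \big(\frac{\ln n}{n}\big)^{\frac{s'}{2\sigma'+d}},&r\le r_0,\end{cases}\qquad r_0:=\frac{p(2m+d)}{2\sigma+d}, \tag{1.2}$$
whose form is familiar from linear inverse problems (cf. [8]).

About $\rho_n^{-d/s}$ bits suffice to describe $f^{(m)}$ with accuracy $\rho_n$ (see [3]). However, a thresholding estimator computes all empirical coefficients up to a fine level before it discards any. To decide whether this can be avoided, we call an estimator a *one-pass estimator with $S$ bits* if it is a function of $M(n)$, where
$$M(t)=\Phi_t\big(M(t-1),X_t\big)\in\{0,1\}^S,\qquad t=1,\dots,n,$$
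and $M(0)$ is fixed. Only the state kept between observations is restricted. The measurable maps $\Phi_t$ and the output map are arbitrary, and may depend on $n$ and on a free random seed. Put
$$R(n,S):=\inf_{\hat g}\sup_{f\in\mathcal F}E\|\hat g-f^{(m)}\|_p,$$
where the infimum runs over all such estimators.

Quan and Lin [15] constructed one-pass regression estimators with minimal memory under $L_2$ loss. In their setting, it is enough to update the leading coefficients of a basis expansion. Trade-offs between memory and sample size are known for several sparse parametric problems [4, 7, 16], and for the coin and needle problems [5, 6]. Acharya et al. [1] found nearly sharp rates for Besov densities when each observation is quantized to $\ell$ bits and the total memory is unrestricted.

Define
$$\alpha:=\begin{cases}\frac{s}{2\sigma+2d},&r>r_1,\\[1mm] \frac{s'}{2\sigma'+2d},&r\le r_1,\end{cases}\qquad r_1:=\frac{p(m+d)}{\sigma+d}. \tag{1.3}$$
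Then $r_0<r_1<p$, and $\alpha$ is the smaller of the two fractions. Our main result (Theorems 2.5 and 3.4) is that
$$R(n,S)\asymp\Psi(n,S):=\rho_n+S^{-\frac sd}+\Big(\frac{\ln n}{nS}\Big)^{\alpha} \tag{1.4}$$
uniformly in $S\ge\ln^3n$, provided $r\notin\{r_0,r_1\}$. At these two values, the upper bound loses a factor at most $\ln^3n$.

The second term of (1.4) is the cost of storing the important coefficients, and the third is the cost of finding and measuring them. For example, take the first derivative of a density in a ball of $W^2_1(\mathbb R)$, with $L_2$ loss. Then
$$R(n,S)\asymp\Big(\frac{\ln n}n\Big)^{1/6}+\frac1S+\Big(\frac{\ln n}{nS}\Big)^{1/8}.$$
An optimal estimate can be stored in $(n/\ln n)^{1/6}$ bits, but computing one takes the square of that number. Corollary 3.5 gives the required memory in general. Section 4 shows that, up to logarithmic factors, $N$ passes replace $S$ by $NS$ in the third term only.

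For $m=0$ and $d=1$, the exponent $\alpha$ also occurs in [1], with $2^\ell$ in place of $S$. Lower bounds of that kind do not yield (1.4), since our estimators may retain $S$ bits of a single observation.

Several ideas below come from earlier work. The screening in Lemma 2.3 adapts elimination tournaments [2, 10], and the allocation of bits among levels is in the spirit of [3]. The lower bounds divide information among coordinates as in [4], and the idea of gaining a logarithm from dyadic time scales is due to Braverman et al. [6]. Our main technical step, Lemma 3.3, obtains that logarithm when the signal is hidden in one unknown coordinate and may be far above the statistical noise level.

## 2 One-pass estimations

In this section we build an estimator from three procedures, which scan, screen and store the coefficients of one level.

Fix a compactly supported orthonormal tensor wavelet basis $\{\psi_\lambda\}$ of regularity greater than $\sigma$. For $j\ge0$, let $\Lambda_j$ index the wavelets of level $j$ whose supports meet $[0,1]^d$, with the scaling functions included in $\Lambda_0$. Put $K_j:=\#\Lambda_j\asymp2^{jd}$, $\theta_\lambda:=\langle f,\psi_\lambda\rangle$ and $\theta_j:=(\theta_\lambda)_{\lambda\in\Lambda_j}$. The next lemma is standard [11, 14].

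**Lemma 2.1.** *If $f\in\mathcal F$, then $\|f\|_\infty\lesssim1$ and $\|\theta_j\|_r\le A_j:=C2^{-j(\sigma-d/r+d/2)}$. For any vector $y$ indexed by $\Lambda_j$,*
$$\Big\|\sum_\lambda y_\lambda\psi_\lambda\Big\|_{B^\sigma_{r,q}}\lesssim A_j^{-1}\|y\|_r,\qquad \Big\|\sum_\lambda y_\lambda\psi^{(m)}_\lambda\Big\|_p\lesssim v_j\|y\|_p,\qquad v_j:=2^{j(m+\frac d2-\frac dp)}.$$

If $r>p$, Hölder's inequality gives the bound on $\theta_j$ with $p$ in place of $r$. We use that version in the upper bounds. Thus we may take $r\le p$ there, and $v_jA_j\asymp2^{-js'}$.

Let $2^{jd}\le n$ and $\lambda\in\Lambda_j$. A *counter* computes the average $\hat\theta_\lambda$ of $\psi_\lambda(X_t)$ over $T\le n$ consecutive observations, with each summand rounded to a multiple of $1/n$. It occupies $O(\ln n)$ bits. Since $f$ is bounded, the inequalities of Bernstein and Rosenthal give
$$P(|\hat\theta_\lambda-\theta_\lambda|>x)\le2e^{-cTx^2}\quad\text{for }T^{-1/2}\le x\lesssim2^{-jd/2}, \tag{2.1}$$
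$$E|\hat\theta_\lambda-\theta_\lambda|^{2p}\lesssim T^{-p}\quad\text{for }T\ge K_j. \tag{2.2}$$

Let $W\ge1$ be an integer. To *scan* a set $\mathcal C\subset\Lambda_j$ with parameters $(T,u)$, split it into $\lceil\#\mathcal C/W\rceil$ groups of at most $W$ indices. Treat the groups one after another, each on its own $T$ observations, and produce
$$y_\lambda:=\hat\theta_\lambda\,1\{|\hat\theta_\lambda|>uT^{-1/2}\}.$$

**Lemma 2.2.** *If $2\le u\le(T/K_j)^{1/2}$, then*
$$E\sum_{\lambda\in\mathcal C}|y_\lambda-\theta_\lambda|^p\lesssim\sum_{\lambda\in\mathcal C}\min\{|\theta_\lambda|,uT^{-1/2}\}^p+K_jT^{-p/2}e^{-cu^2}.$$

*Proof.* Put $x=uT^{-1/2}$ and $\zeta=\hat\theta_\lambda-\theta_\lambda$. If $|\zeta|\le x/2$, then $|y_\lambda-\theta_\lambda|\le\frac32\min\{|\theta_\lambda|,x\}$. Otherwise $|y_\lambda-\theta_\lambda|\le3|\zeta|$. The Cauchy–Schwarz inequality, (2.1) and (2.2) bound $E|\zeta|^p1\{|\zeta|>x/2\}$ as required. □

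At fine levels, scanning needs $u\asymp\sqrt{\ln n}$, which would lose a logarithm in (1.4). The next lemma avoids this.

**Lemma 2.3.** *Let $r<p$, $T\ge1$ and $4TK_j/W\le n$. There is a one-pass procedure which uses at most $4TK_j/W$ observations and $O((W+\ln n)\ln n)$ bits, and returns a set $\mathcal C\subset\Lambda_j$ with $\#\mathcal C\le W$ and*
$$E\sum_{\lambda\in\Lambda_j\setminus\mathcal C}|\theta_\lambda|^p\lesssim A_j^rT^{-\frac{p-r}2}+A_j^p\Big(\frac{\ln^2n}{W}\Big)^{\frac pr-1}.$$

*Proof.* We may assume $K_j>W$. Let $l_*$ be the least integer with $2^{l_*}W\ge K_j$. Distribute $\Lambda_j$ over the leaves of a binary tree of height $l_*$, with at most $W$ indices per leaf. Put $W_l:=\lceil W/(l+1)^2\rceil$.

A node of height $l\ge1$ receives at most $2W_{l-1}\le8W_l$ indices from its children. It runs their counters on $lT$ new observations, and passes on the $W_l$ indices with the largest $|\hat\theta_\lambda|$ (all of them, if there are fewer). The output of the root is $\mathcal C$.

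The number of observations is $\sum_l2^{l_*-l}lT\le4TK_j/W$. When the tree is traversed depth first, at most two lists of each height are present at any time. Since $\sum_lW_l\lesssim W+\ln n$, the memory bound follows.

Let $\theta_*:=4\max\{T^{-1/2},A_j(2/W_{l_*})^{1/r}\}$, and suppose $|\theta_\lambda|\ge\theta_*$. At most $W_{l_*}/2$ indices $\mu$ satisfy $|\theta_\mu|>|\theta_\lambda|/4$. Hence, if $\lambda$ is discarded at height $l$, an error greater than $|\theta_\lambda|/4$ occurs either in its own counter or in at least $W_l/2$ counters of that node. The indices entering the node are independent of its observations. By (2.1) and Markov's inequality,
$$P(\lambda\notin\mathcal C)\lesssim\sum_{l\ge1}e^{-clT\theta_\lambda^2}\lesssim e^{-cT\theta_\lambda^2}.$$
Therefore $|\theta_\lambda|^pP(\lambda\notin\mathcal C)\lesssim|\theta_\lambda|^r\theta_*^{p-r}$. This also holds trivially if $|\theta_\lambda|<\theta_*$. Sum over $\lambda$ and use $W_{l_*}\gtrsim W/\ln^2n$. □

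Storing each result in $\ln n$ bits would also lose a logarithm. Let $[x]$ denote rounding towards zero, applied coordinatewise to vectors.

**Lemma 2.4.** *Let $r\le p$, $k>0$, $\theta,y\in\mathbb R^K$ and $\|\theta\|_r\le A$. Put $h_0:=4A(2/k)^{1/r}$. Let $h$ be the least of $h_0,2h_0,4h_0,\dots$ for which $z:=[y/h]$ satisfies $\|z\|_1\le k$. Then*
$$\|hz-\theta\|_p\lesssim\|y-\theta\|_p+Ak^{-1/r}\min\{k,K\}^{1/p}.$$
*The vector $z$ has at most $2^{\min\{k,K\}}\binom{K+\lfloor k\rfloor}{K}$ possible values. If the coordinates of $y$ arrive successively, the pair $(h,z)$ can be updated without keeping them.*

*Proof.* The count is that of the integer points in an $\ell_1$ ball. To update, insert $[y_\lambda/h]$, and replace $(h,z)$ by $(2h,[z/2])$ while $\|z\|_1>k$. This is correct because $[[x]/2]=[x/2]$.

Next, $|hz_\lambda-y_\lambda|\le|y_\lambda-\theta_\lambda|+\min\{|\theta_\lambda|,h\}$, and
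$$\sum_\lambda\min\{|\theta_\lambda|,h\}^p\le\min\{A^rh^{p-r},Kh^p\}\le\min\{k,K\}h^p.$$
This settles the case $h=h_0$. If $h>h_0$, then
$$k<\|[2y/h]\|_1\le\sum_\lambda\Big(\frac{4|\theta_\lambda|}h\Big)^r+\sum_\lambda\Big(\frac{4|y_\lambda-\theta_\lambda|}h\Big)^p\le\frac k2+\Big(\frac{4\|y-\theta\|_p}h\Big)^p.$$
Thus $kh^p\lesssim\|y-\theta\|_p^p$, and the claim follows. □

We can now prove the upper bound.

**Theorem 2.5.** *Assume (1.1) and $S\ge\ln^3n$. If $r\notin\{r_0,r_1\}$, there is a deterministic one-pass estimator $\hat g$ with $S$ bits such that*
$$\sup_{f\in\mathcal F}E\|\hat g-f^{(m)}\|_p\lesssim\Psi(n,S).$$
*If $r\in\{r_0,r_1\}$, the same holds with an additional factor $\ln^3n$.*

*Proof.* Since $\Psi(n,n^2)\asymp\rho_n$, we may assume $S\le n^2$. For a small constant $c_0$, put
$$W:=\Big\lfloor\frac{c_0S}{\ln n}\Big\rfloor,\qquad \tau_j^2:=\frac1n\Big(1+\frac{2^{jd}}W\Big).$$
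Let $j_S$, $j_0$ and $j_1$ be the largest integers satisfying, respectively,
$$2^{jd}\le c_0S,\qquad \tau_j\le2^{-j(\sigma+\frac d2)},\qquad \tau_j+\sqrt{\ln n/n}\le2^{-j(\sigma'+\frac d2)}.$$
If $r\ge p$, take $j_1:=j_0$ instead. Then
$$2^{j_0}\asymp\min\big\{n^{\frac1{2\sigma+d}},(nW)^{\frac1{2\sigma+2d}}\big\},$$
and, for $r<p$,
$$2^{j_1}\asymp\min\big\{(n/\ln n)^{\frac1{2\sigma'+d}},(nW)^{\frac1{2\sigma'+2d}}\big\},\qquad j_1-j_0\asymp\ln n.$$
In all cases,
$$2^{-j_0s}+2^{-j_1s'}+2^{-j_Ss}\asymp\Psi(n,S),\qquad K_j\tau_j^2\lesssim n^{-c}\quad(j\le j_1). \tag{2.3}$$

*The estimator.* Let $\Delta_j:=1+\min\{|j-j_0|,|j-j_1|\}$. The levels $0\le j\le j_1$ are treated successively, and level $j$ receives $n_j:=\lfloor n/(8\Delta_j^2)\rfloor$ observations. Note that $\sum_jn_j\le n$. Put
$$T_j:=\Big\lfloor\frac{n_j}{8\lceil K_j/W\rceil}\Big\rfloor\asymp(\Delta_j\tau_j)^{-2},\qquad j_*:=\frac{j_0+j_1}2,$$
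and fix a large constant $C_1$.

- If $j\le j_*$, scan $\Lambda_j$ with parameters $(T_j,C_1\sqrt{\Delta_j})$.
- If $j>j_*$, apply Lemma 2.3 with $T=T_j$. Then scan $\mathcal C$, which is a single group, on new observations with parameters $(\lfloor n_j/2\rfloor,C_1\sqrt{\ln n})$. Set $y_\lambda=0$ outside $\mathcal C$.

By (2.3), Lemma 2.2 applies in both cases. The vector $y_j=(y_\lambda)_{\lambda\in\Lambda_j}$ is stored as it is produced, using Lemma 2.4 with $A=A_j$ and
$$k_j:=\begin{cases}K_j2^{r(s+1)(j_S-j)},&j\le j_S,\\ 2^{j_Sd}(j-j_S)^{-3},&j>j_S.\end{cases}$$
If $(h_j,z_j)$ is the stored pair, the output is
$$\hat g:=\sum_{j\le j_1}\sum_{\lambda\in\Lambda_j}h_jz_{j,\lambda}\psi_\lambda^{(m)}.$$

*Memory.* The number of bits in all the vectors $z_j$ is at most a constant times
$$\sum_{j\le j_S}2^{jd}(1+j_S-j)+\sum_{j>j_S}2^{j_Sd}(j-j_S)^{-2}\lesssim c_0S.$$
The steps $h_j$ take $O(\ln^2n)$ bits altogether. Counters and lists take $O(c_0S+\ln^2n)$ bits. The total is at most $S$ if $c_0$ is small.

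*Risk.* The storage errors satisfy
$$\sum_jv_jA_jk_j^{-\frac1r}\min\{k_j,K_j\}^{\frac1p}\lesssim2^{-j_Ss}\Big(\sum_{i\ge0}2^{-i}+\sum_{i\ge1}i^32^{-is'}\Big)\lesssim2^{-j_Ss}.$$
The levels above $j_1$ contribute $O(2^{-j_1s'})$. By Lemmas 2.1 and 2.4, it remains to bound $\sum_{j\le j_1}\mathcal E_j$, where $\mathcal E_j:=v_j(E\|y_j-\theta_j\|_p^p)^{1/p}$.

For $j\le j_0$, Lemma 2.2 gives
$$\mathcal E_j\lesssim\Delta_j^{3/2}v_jK_j^{1/p}\tau_j\lesssim\Delta_j^{3/2}2^{-(j_0-j)d/2}2^{-j_0s}.$$
These terms sum to $O(2^{-j_0s})$, which finishes the case $r\ge p$.

Let $r<p$ and $\kappa:=1-r/p$. For $j_0<j\le j_*$ we have $K_j(\tau_j/A_j)^r\lesssim2^{r(\sigma+d)(j-j_0)}$. If $C_1$ is large, Lemma 2.2 therefore yields
$$\mathcal E_j\lesssim\Delta_j^{3/2}v_jA_j^{r/p}\tau_j^\kappa. \tag{2.4}$$
For $j_*<j\le j_1$, Lemmas 2.2 and 2.3 yield
$$\mathcal E_j\lesssim\Delta_jv_jA_j^{r/p}\big(\tau_j+\sqrt{\ln n/n}\big)^\kappa+2^{-js'}S^{-\frac{s-s'}d}\ln^3n+\frac1n. \tag{2.5}$$
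Here $j-j_0\gtrsim\ln n$, and $2^{-j_0s'}S^{-(s-s')/d}\le2^{-j_0s}+S^{-s/d}$. So the last two terms of (2.5) sum to $o(\Psi)$.

The right side of (2.4) and the first term of (2.5) are bounded by a constant times
$$\Delta_j^{3/2}\big((j-j_0)^{\kappa/2}e_j+e_j'\big),\qquad e_j:=v_jA_j^{r/p}n^{-\kappa/2},\quad e_j':=v_jA_j^{r/p}\Big(\frac{2^{jd}}{nW}\Big)^{\kappa/2}. \tag{2.6}$$
Both sequences are geometric, with ratios $2^{(\sigma+d/2)(r_0-r)/p}$ and $2^{(\sigma+d)(r_1-r)/p}$. By the definitions of $j_0$ and $j_1$,
$$e_{j_0}+e'_{j_0}\lesssim2^{-j_0s},\qquad(\ln n)^{\kappa/2}e_{j_1}+e'_{j_1}\lesssim2^{-j_1s'}. \tag{2.7}$$
If $r\notin\{r_0,r_1\}$, each sequence decays geometrically away from one endpoint. The sum of (2.6) is then $O(2^{-j_0s}+2^{-j_1s'})$. Otherwise there are $O(\ln n)$ terms, each $O(\Psi\ln^2n)$. The theorem follows from (2.3). □

## 3 Optimality

We now show that no one-pass estimator improves on $\Psi(n,S)$. Write $H$, $I$ and $\mathrm{TV}$ for entropy, mutual information and total variation distance. Part (i) of the first lemma follows from the Donsker–Varadhan inequality (cf. [18]), and part (ii) from the chain rule.

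**Lemma 3.1.** (i) *If $D$ is a function of $Y$ and $Ee^{xD}\le e^{vx^2/2}$ for all real $x$, then $E(E[D|M])^2\le2vI(Y;M)$.*

(ii) *If $Y_1,\dots,Y_K$ are independent, then $\sum_iI(Y_i;M)\le I(Y_1,\dots,Y_K;M)$.*

**Lemma 3.2.** *Let $(Z_k)$ be a finite Markov chain under each of two equivalent laws $P$ and $P'$, with the same initial distribution. Suppose that the $\chi^2$-divergence of the $k$-th transition under $P'$ from that under $P$ is at most $w_k(Z_{k-1})$. Then, for $0<a\le1$,*
$$\mathrm{TV}(P,P')\le P\Big(\sum_kw_k(Z_{k-1})>a\Big)+2\sqrt a.$$

*Proof.* The density $\Gamma=dP'/dP$ is a product of one-step ratios. Let $\Gamma_*$ retain the $k$-th factor only if $\sum_{i\le k}w_i(Z_{i-1})\le a$. This condition is predictable, so $E\Gamma_*=1$ and $E\Gamma_*^2\le e^a$. Hence
$$\mathrm{TV}(P,P')=E(1-\Gamma)_+\le P(\Gamma\ne\Gamma_*)+\sqrt{e^a-1},$$
which implies the claim. □

For large $j$, choose $K\asymp2^{jd}$ translates $g_1,\dots,g_K$ of one wavelet of level $j$, rescaled so that $\|g_i\|_\infty=1$. We take them supported in disjoint congruent cubes $Q_i\subset[\frac14,\frac34]^d$. For $0<\varepsilon\le\frac12$, define the densities
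$$f_\omega:=f_0\Big(1+\varepsilon\sum_{i=1}^K\omega_ig_i\Big),\qquad\omega\in\{0,1\}^K. \tag{3.1}$$
Let $\omega^i$ be $\omega$ with its $i$-th coordinate changed. For a given estimator, let $\mathcal L_\omega$ be the joint law of the seed and the final state under $f_\omega$.

**Lemma 3.3.** *For each $\gamma>0$ there is $c_\gamma>0$ with the following property. Let $n$ be large and $\varepsilon\le n^{-\gamma}$, and suppose that*
$$n\varepsilon^2\le K/4\qquad\text{or}\qquad nS\varepsilon^2\le c_\gamma K^2\ln n.$$
*Then, for every one-pass estimator with $S$ bits and every $\omega$,*
$$\frac1K\sum_{i=1}^K\mathrm{TV}(\mathcal L_\omega,\mathcal L_{\omega^i})\le\frac12. \tag{3.2}$$

*Proof.* The Kullback divergence between $f_{\omega^i}$ and $f_\omega$ is at most $2\varepsilon^2/K$. If $n\varepsilon^2\le K/4$, Pinsker's inequality gives (3.2). So we assume $K<4n\varepsilon^2$, which implies $2K/\varepsilon\le n$.

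*Step 1. Reduction to coins.* Give an observation the label $i$ if it falls in $Q_i$, and the label $0$ if it falls in none of the cubes. The law of the labels does not depend on $\omega$, and each label $i\ge1$ has probability at most $1/K$. An observation with label $i$ can be generated by tossing a coin $\xi=\pm1$ with mean $\varepsilon\omega_i$, and then sampling from the density $(1+\xi g_i)/|Q_i|$ on $Q_i$.

By Chernoff's bound, the following holds with probability $1-o(1)$. For each integer $b\in[K/\sqrt\varepsilon,K/\varepsilon]$, any $b$ consecutive times contain at most $2b/K$ tosses of each coin. We condition on such a label sequence and on the seed. It suffices to bound the average conditional total variation by $1/4$.

From now on, $P$, $E$, $H$ and $I$ refer to the conditional law under $f_\omega$. The process $M(t)$ is Markov. We extend it to all integers by idle steps, so that it is constant for $t\le0$ and for $t\ge n$.

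*Step 2. Block likelihood ratios.* Divide time into blocks of a length $b\in[K/\sqrt\varepsilon,K/\varepsilon]$, and put $\nu^2:=\varepsilon^2b/K\le\varepsilon$. Let $Y_{il}$ be the tosses of coin $i$ in block $l$.

Their likelihood ratio for $\omega^i$ against $\omega$ is $\Gamma_{il}=\prod_t(1+\eta_t)$. There are at most $2b/K$ factors, and the $\eta_t$ are independent and centered, with $|\eta_t|\le2\varepsilon$. With $Z=\sum_t\eta_t$, we have
$$P(|Z|>x\nu)\le2e^{-x^2/16},\qquad\ln\Gamma_{il}=Z+O(\nu^2),\qquad E(\Gamma_{il}-1)^2\lesssim\nu^2.$$
Let $D_{il}$ be $(\Gamma_{il}-1)1\{|Z|\le\nu\ln n\}$ minus its mean. By the Cauchy–Schwarz inequality, that mean and $E|\Gamma_{il}-1-D_{il}|$ are $O(\nu n^{-3})$. Thus $|D_{il}|\lesssim\min\{|Z|+\nu,\nu\ln n\}$, and so
$$|D_{il}|\le C\nu\ln n\le\tfrac12,\qquad Ee^{xD_{il}}\le e^{C\nu^2x^2}\quad(x\in\mathbb R). \tag{3.3}$$
Replacing $\prod_l\Gamma_{il}$ by $\prod_l(1+D_{il})$ changes the law under $\omega^i$ by $O(n^{-2})$ in total variation.

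*Step 3. Choice of the blocks.* Put
$$F(b):=\sum_{t\in\mathbb Z}H\big(M(t)\,|\,M(t-b)\big).$$
By the Markov property, each summand is nondecreasing in $b$. Also $F(b)\le2nS$ for $b\le n$. The interval $[K/\sqrt\varepsilon,K/\varepsilon]$ contains at least $c\gamma\ln n$ powers of two. One of them therefore satisfies $F(2b)-F(b)\lesssim nS/\ln n$. (In this proof, constants may depend on $\gamma$.) Fix this $b$.

Let $M_l$ be the state at the end of block $l$. Averaging over the $b$ possible positions of the grid of blocks, we find one for which
$$\sum_l\big(H(M_{l+1}|M_{l-1})-H(M_{l+1}|M_l)\big)\lesssim\frac{nS}{b\ln n}. \tag{3.4}$$
Number the blocks so that $M_0=M(0)$, and end with three idle blocks. There are $O(n/b)$ blocks. Both chains $(M_0,M_2,\dots)$ and $(M_1,M_3,\dots)$ end at $M(n)$.

Let $\mathcal G_l$ be the $\sigma$-field generated by $M_{l-1}$ and $M_{l+1}$. Define
$$u_{il}:=E\Big[(E[D_{il}|\mathcal G_l])^2+(E[D_{il}D_{i,l+1}|\mathcal G_l])^2\,\Big|\,M_{l-1}\Big],\qquad U_i:=\sum_lu_{il}.$$
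The tosses in blocks $l$ and $l+1$ are independent of $M_{l-1}$. The product $D_{il}D_{i,l+1}$ is centered and bounded by $C\nu^2\ln^2n$. Hence Lemma 3.1(i) and (3.3) give
$$Eu_{il}\lesssim\nu^2I(Y_{il};M_{l+1}|M_{l-1})+\nu^4\ln^4n\;I(Y_{il},Y_{i,l+1};M_{l+1}|M_{l-1}).$$
By Lemma 3.1(ii), the second informations have sum over $i$ at most $S$. The first have sum at most
$$I\big((Y_{il})_i;M_{l+1}\,|\,M_{l-1}\big)\le H(M_{l+1}|M_{l-1})-H(M_{l+1}|M_l),$$
because $M_{l+1}$ is independent of $M_{l-1}$ and $(Y_{il})_i$ given $M_l$. Using (3.4) and $\nu^2\ln^5n\le1$, we obtain
$$\frac1K\sum_iEU_i\lesssim\frac{\nu^2nS}{Kb\ln n}=\frac{nS\varepsilon^2}{K^2\ln n}\le c_\gamma. \tag{3.5}$$

*Step 4. Changing the coin in two stages.* Fix $i$ and drop it from the notation. Let
$$dP':=\prod_{l\text{ odd}}(1+D_l)\,dP,\qquad dP'':=\prod_l(1+D_l)\,dP.$$
We claim that if $x>0$ and $EU\le x^6$, the laws of $M(n)$ under $P$ and $P''$ are at distance at most $13x$. We may assume $x\le\frac12$.

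First compare $P$ and $P'$ on the even chain $(M_0,M_2,\dots)$. For odd $l$, the transition from $M_{l-1}$ to $M_{l+1}$ has likelihood ratio $1+E[D_l|\mathcal G_l]$. Its $\chi^2$-divergence is at most $u_l$. By Lemma 3.2, the two laws of the even chain are at distance at most
$$P(U>x^2)+2x\le3x. \tag{3.6}$$

Next compare $P'$ and $P''$ on the odd chain $(M_1,M_3,\dots)$. The initial laws agree. For even $l$, the two transitions have densities
$$1+E[D_{l+1}|\mathcal G_l]\ge\tfrac12\qquad\text{and}\qquad E[(1+D_l)(1+D_{l+1})|\mathcal G_l]$$
relative to the transition under $P$. Their $\chi^2$-divergence is therefore at most $4u_l$.

To apply Lemma 3.2 again, we must control $U':=\sum_{l\text{ even}}u_l$ under $P'$. Consider its compensator
$$V:=\sum_{l\text{ even}}E'[u_l|M_{l-2}].$$
This is a function of the even chain, and $EV\le2EU$ because $1+D_{l-1}\le2$. By (3.6),
$$P'(V>x^3)\le2x^3+3x.$$
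Retain in $U'$ only those terms for which the corresponding partial sum of $V$ is at most $x^3$. The retained sum has $P'$-expectation at most $x^3$, and it equals $U'$ on $\{V\le x^3\}$. Hence
$$P'(U'>x^2)\le x+2x^3+3x\le6x.$$
Lemma 3.2 with $a=4x^2$ bounds the distance on the odd chain by $10x$. Together with (3.6), this proves the claim.

By (3.5) and Jensen's inequality, the average conditional total variation is at most $13(Cc_\gamma)^{1/6}+O(n^{-2})$. This is below $1/4$ for small $c_\gamma$. □

**Theorem 3.4.** *Assume (1.1). Then $R(n,S)\gtrsim\Psi(n,S)$ for all $S\ge1$.*

*Proof.* By Lemma 2.1, there is $c_1\in(0,\frac12]$ such that $f_\omega\in\mathcal F$ in each of the following cases:

(a) $\varepsilon=c_12^{-j\sigma}$, and $\omega$ is arbitrary;

(b) $\varepsilon=c_12^{-j\sigma'}$, and $\omega$ has at most one nonzero coordinate.

The supports of the $g_i$ are disjoint, so
$$\|f_\omega^{(m)}-f_{\omega'}^{(m)}\|_p=\delta\|\omega-\omega'\|_1^{1/p},\qquad\delta\asymp\varepsilon2^{j(m-d/p)}.$$
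In case (a), $\delta K^{1/p}\asymp2^{-js}$. In case (b), which is needed only for $r<p$, we have $\delta\asymp2^{-js'}$.

*Storage.* Use (a) with $8(S+1)\le K\lesssim S$. The Varshamov–Gilbert lemma [17, Lemma 2.9] gives at least $2^{K/8}\ge2^{S+1}$ vectors $\omega$ at mutual Hamming distances at least $K/8$. For each seed, the estimator has at most $2^S$ outputs. Thus, for at least half of these vectors, all outputs are at distance $\gtrsim2^{-js}$ from $f_\omega^{(m)}$. Averaging over the seed gives $R(n,S)\gtrsim S^{-s/d}$.

*Many perturbations.* Use (a), with $2^j$ of the order of a large constant times
$$\min\big\{n^{\frac1{2\sigma+d}},(nS/\ln n)^{\frac1{2\sigma+2d}}\big\}.$$
Then Lemma 3.3 applies. Let $\hat\omega_i$ select whichever of the two possible restrictions of $f^{(m)}_\omega$ to $Q_i$ is closer to $\hat g$ in $L_p(Q_i)$. We have
$$\|\hat g-f_\omega^{(m)}\|_p\ge\frac\delta2\|\hat\omega-\omega\|_1^{1/p}\ge\frac\delta2K^{1/p}\,\frac{\|\hat\omega-\omega\|_1}K.$$
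For uniformly distributed $\omega$, (3.2) shows that the last fraction has expectation at least $1/4$. Hence
$$R(n,S)\gtrsim n^{-\frac s{2\sigma+d}}+\Big(\frac{\ln n}{nS}\Big)^{\frac s{2\sigma+2d}}.$$

*One perturbation.* Let $r<p$. Use (b), with $2^j$ of the order of a large constant times $(nS/\ln n)^{1/(2\sigma'+2d)}$. Lemma 3.3 applies because $\sigma'>0$. With $\omega=0$, it gives an $i$ such that $\mathrm{TV}(\mathcal L_0,\mathcal L_{0^i})\le\frac12$. The risk under one of these two densities is at least $\delta/8$. Therefore
$$R(n,S)\gtrsim\Big(\frac{\ln n}{nS}\Big)^{\frac{s'}{2\sigma'+2d}}.$$

Finally, as in [13, Theorem 4.3], use (b) with $2^j$ of the order of a large constant times $(n/\ln n)^{1/(2\sigma'+d)}$. Each of the $K$ alternatives for the whole sample has Kullback divergence at most $n\varepsilon^2/K\le\frac14\ln K$ from $f_0^{\otimes n}$. Fano's lemma gives $R(n,S)\gtrsim(\ln n/n)^{s'/(2\sigma'+d)}$. These bounds together prove the theorem. □

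Solving $\Psi(n,S)\lesssim\rho_n$ for $S$ gives the memory needed for the classical rate.

**Corollary 3.5.** *Assume (1.1) and $r\notin\{r_0,r_1\}$. Then $R(n,S_n)\lesssim\rho_n$ if and only if*
$$S_n\gtrsim\begin{cases}n^{\frac d{2\sigma+d}}\ln n,&r>r_1,\\[1mm] n^{\frac{2s(\sigma'+d)}{s'(2\sigma+d)}-1}\ln n,&r_0<r<r_1,\\[1mm](n/\ln n)^{\frac d{2\sigma'+d}},&r<r_0.\end{cases}$$
*This exceeds the description length $\rho_n^{-d/s}$ by the factor $\ln n$ when $r>r_1$, and by at least a positive power of $n$ when $r<r_1$.*

**Remark 3.6.** None of the rates depends on $q$. Since $B^\sigma_{r,1}\subset W^\sigma_r\subset B^\sigma_{r,\infty}$ for integer $\sigma$, all results of this paper also hold for sufficiently large Sobolev balls satisfying (1.1), including $r=1$ and $r=\infty$.

## 4 Multi-pass estimations

Suppose now that the sequence $X_1,\dots,X_n$ is read $N\ge1$ times, still with a state of $S$ bits, and that the output is a function of the final state. Put
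$$\Psi_N(n,S):=\rho_n+S^{-s/d}+(nSN)^{-\alpha}.$$
If logarithmic factors are allowed, one can differentiate a single density estimator for all parameter values.

**Theorem 4.1.** *Let $S\ge\ln^3n$. There is an $N$-pass estimator $\hat f$ with $S$ bits, depending only on $n$, $S$, $N$ and the wavelet basis, such that*
$$\sup_{f\in\mathcal F}E\|\hat f^{(m)}-f^{(m)}\|_p\lesssim(\ln n)^C\,\Psi_N(n,S)$$
*whenever (1.1) holds and $\sigma$ is less than the regularity of the basis.*

*Proof.* Let $W:=\lfloor S/\ln^3n\rfloor$, and let $J$ be the largest integer with $2^{Jd}\le n$. Give each level $j\le J$ an equal segment of the sample. Put
$$T_j:=\Big\lfloor\frac n{(J+1)\lceil K_j/(NW)\rceil}\Big\rfloor,\qquad\tau_j^2:=\frac1n\Big(1+\frac{2^{jd}}{NW}\Big).$$
If $T_j\ge K_j\ln^2n$, scan $\Lambda_j$ with parameters $(T_j,\ln n)$, treating at most $\lceil K_j/(NW)\rceil$ groups in each pass. Otherwise set $y_j=0$. At each level, keep only the $W$ values of largest modulus found so far, with their indices. Let $\hat f$ be the resulting wavelet sum. The memory used is $O(W\ln^2n)$, which is at most $S$.

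The proof of Lemma 2.2 involves only the law of each single counter, so it remains valid. At an omitted level, $|\theta_\lambda|\lesssim2^{-jd/2}\lesssim\tau_j\ln^{3/2}n$. For every $j\le J$ we thus have
$$E\|y_j-\theta_j\|_p^p\lesssim(\ln n)^{3p/2}\min\{K_j\tau_j^p,\;A_j^r\tau_j^{p-r},\;A_j^p\}+ne^{-c\ln^2n}.$$
Define $j_0$ and $j_1$ as in Theorem 2.5, with $NW$ in place of $W$. Use the three entries of the minimum for $j\le j_0$, $j_0<j\le j_1$ and $j>j_1$, respectively. By (2.7) and the monotonicity of $e_j$ and $e_j'$, the total contribution is $O((\ln n)^C(2^{-j_0s}+2^{-j_1s'}))$.

Keeping $W$ values changes nothing if $K_j\le W$. Otherwise the resulting $\ell_p$ error is at most $2\|y_j-\theta_j\|_p+A_jW^{1/p-1/r}$, and $v_jA_jW^{1/p-1/r}\lesssim W^{-s/d}$. The levels above $J$ contribute $O(n^{-s'/d})=O(\rho_n)$. Summing these bounds completes the proof. □

The matching lower bound follows the method of [4]. It uses an inequality of Jayram [12], whose short proof is included.

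**Theorem 4.2.** *Assume (1.1). Every $N$-pass estimator $\hat g$ with $S\ge1$ bits satisfies*
$$\sup_{f\in\mathcal F}E\|\hat g-f^{(m)}\|_p\gtrsim\Psi_N(n,S).$$

*Proof.* We show that (3.2) holds for $N$ passes if the second condition in Lemma 3.3 is replaced by $nSN\varepsilon^2\le cK^2$. The proof of Theorem 3.4 then applies with $SN$ in place of $S/\ln n$, and its storage argument is unchanged.

As before, assume $K<4n\varepsilon^2$. Carry out Steps 1 and 2 of Lemma 3.3 with $b=\lceil K/\sqrt\varepsilon\rceil$. Let $\Pi$ list the states at the ends of all blocks in all passes, so that $H(\Pi)\lesssim nSN/b$. Each event $\{\Pi=\pi\}$ is a product set over the blocks. Hence the blocks are conditionally independent given $\Pi$.

Fix $i$. For a set $B$ of blocks, it follows that
$$G_B:=E\Big[\prod_{l\in B}(1+D_{il})\,\Big|\,\Pi\Big]=\prod_{l\in B}\big(1+E[D_{il}|\Pi]\big).$$
Put $h(B):=1-E\sqrt{G_B}=\frac12E(\sqrt{G_B}-1)^2$. For disjoint sets $B_1,\dots,B_k$, expanding $E\big(\sum_a(\sqrt{G_{B_a}}-1)\big)^2\ge0$ gives
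$$\sum_{a<a'}h(B_a\cup B_{a'})\le k\sum_ah(B_a).$$
For even $k$, averaging over pairings shows that the sets can be merged in pairs while $\sum h$ grows by a factor at most $k/(k-1)$.

Add idle blocks to make their number a power of two, and merge repeatedly, starting from single blocks. Since $\prod_{a\ge1}(1-2^{-a})^{-1}<4$, the value $h_i$ of $h$ on the set of all blocks satisfies
$$h_i\le4\sum_lh(\{l\})\le2\sum_lE(E[D_{il}|\Pi])^2\lesssim\nu^2\sum_lI(Y_{il};\Pi).$$
Lemma 3.1(ii) now gives
$$\frac1K\sum_ih_i\lesssim\frac{\nu^2H(\Pi)}K\lesssim\frac{nSN\varepsilon^2}{K^2}.$$
The conditional laws of $\Pi$ under $\omega$ and $\omega^i$ are at total variation distance at most $\sqrt{2h_i}+O(n^{-2})$. This proves (3.2) when $c$ is small. □

**Remark 4.3.** The rate has been determined up to constants for one pass, known parameters, $S\ge\ln^3n$ and $r\notin\{r_0,r_1\}$. We have not determined the exact logarithmic factors at $r_0$ and $r_1$, for several passes, or for adaptive estimators. The case $\sigma\le d/r$, in which the densities may be unbounded, is not covered.

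## References

1. Acharya J, Canonne C L, Singh A V, et al. Optimal rates for nonparametric density estimation under communication constraints. arXiv:2107.10078, 2021
2. Assadi S, Wang C. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In: Proceedings of STOC, 2020
3. Birgé L, Massart P. An adaptive compression algorithm in Besov spaces. Constr Approx, 2000, 16: 1–36
4. Braverman M, Garg A, Ma T, et al. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In: Proceedings of STOC, 2016
5. Braverman M, Garg S, Li Q, et al. A new information complexity measure for multi-pass streaming with applications. In: Proceedings of STOC, 2024
6. Braverman M, Garg S, Woodruff D P. The coin problem with applications to data streams. In: Proceedings of FOCS, 2020
7. Dagan Y, Shamir O. Detecting correlations with little memory and communication. In: Proceedings of COLT, 2018
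8. Donoho D L. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. Appl Comput Harmon Anal, 1995, 2: 101–126
9. Donoho D L, Johnstone I M, Kerkyacharian G, et al. Density estimation by wavelet thresholding. Ann Statist, 1996, 24: 508–539
10. Even-Dar E, Mannor S, Mansour Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. J Mach Learn Res, 2006, 7: 1079–1105
11. Härdle W, Kerkyacharian G, Picard D, et al. Wavelets, Approximation, and Statistical Applications. New York: Springer, 1998
12. Jayram T S. Hellinger strikes back: A note on the multi-party information complexity of AND. In: Proceedings of APPROX–RANDOM, 2009
13. Liu Y M, Wang H Y. Wavelet estimations for density derivatives. Sci China Math, 2013, 56: 483–495
14. Meyer Y. Wavelets and Operators. Cambridge: Cambridge University Press, 1992
15. Quan M, Lin Z. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668, 2022
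16. Steinhardt J, Duchi J. Minimax rates for memory-bounded sparse linear regression. In: Proceedings of COLT, 2015
17. Tsybakov A B. Introduction to Nonparametric Estimation. New York: Springer, 2009
18. Xu A, Raginsky M. Information-theoretic analysis of generalization capability of learning algorithms. In: Advances in Neural Information Processing Systems 30, 2017
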